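# Pointwise limit laws for multivariate isotonic regression when the model is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat g_n$ be the isotonic least squares estimator on $(0,1)^d$, and let $g_*$ be the monotone projection of a regression function that is not itself monotone. We prove limit theorems for $\hat g_n(x_0)-g_*(x_0)$ in arbitrary dimension. Suppose first that misspecification forces $g_*$, in a nondegenerate way, to be constant on a rectangle through $x_0$. If the rectangle has dimension $d$, the rate is $n^{-1/2}$ and the limit is normal. If it has dimension $d-1$, the rate is $n^{-1/3}$ and the limit is Chernoff's distribution. In both cases $\hat g_n$ is asymptotically equivalent to an oracle that knows the rectangle. When the regression function is strictly decreasing in all but $k\ge2$ coordinates, the squared error has the $k$-dimensional rate $n^{-1/k}$, up to logarithms. Flat pieces with curved boundaries behave differently: for $d\ge3$, $n^{1/d}(\hat g_n(x_0)-g_*(x_0))$ converges to a constant determined by two surface integrals. The univariate root-$n$ rate at misspecified points can therefore fail in higher dimensions, even where $g_*$ is flat.

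**MSC subject classifications:** Primary 62G08, 62G20; secondary 60F05.

**Keywords and phrases:** Isotonic regression, model misspecification, limit distribution, Chernoff's distribution, dimension reduction.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are iid, with $X\in\Omega=(0,1)^d$ and $Y=f_*(X)+\varepsilon$. The isotonic regression estimator $\hat g_n$ is any solution of
$$\text{minimize }\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2\qquad\text{subject to } g\in\mathcal G_m,\tag{1.1}$$
where $\mathcal G_m$ consists of the square-integrable functions that are nondecreasing in every coordinate. We do not assume $f_*\in\mathcal G_m$. The target of $\hat g_n$ is then the solution $g_*$ of
$$\text{minimize }\ \mathbb E(f_*(X)-g(X))^2\qquad\text{subject to } g\in\mathcal G_m.\tag{1.2}$$

Lim [14] studied the convergence of $\hat g_n$ to $g_*$. For the bounded version of (1.1) and $d\ge3$, she bounded the squared $L^2$ error by $n^{-1/(2(d-1))}$. Such bounds do not describe the estimator at the places where the model is wrong. In one dimension this question has a simple answer. The projection is flat around a misspecified point, and Jankowski [12] showed for the Grenander estimator that the rate there is $n^{-1/2}$. She singled out $d>1$ as unclear.

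In several dimensions, $g_*$ can be flat in some directions only, and its flat pieces can have many shapes. We show that both features affect the limit.

1. Theorem 3.1 treats rectangular pieces of dimension $d$ or $d-1$. It gives a normal limit at rate $n^{-1/2}$ in the first case and a Chernoff limit at rate $n^{-1/3}$ in the second, for every $d$. For example, if $X$ is uniform, $\operatorname{Var}\varepsilon=\sigma^2$ and $f_*(x)=x_1-x_2-\dots-x_d$, then at every $x_0\in\Omega$,
$$n^{1/3}(\hat g_n(x_0)-g_*(x_0))\Rightarrow\big(4\sigma^2+(d-1)/3\big)^{1/3}\,\mathbb C,$$
where $\mathbb C$ has Chernoff's distribution.

2. Theorem 4.1 shows that coordinates in which $f_*$ is strictly decreasing do not count toward the dimension. If $k\ge 2$ coordinates remain, the squared error is of order $n^{-1/k}$ up to logarithms.

3. Theorem 5.1 treats $d$-dimensional pieces of arbitrary shape for $d\ge3$. It identifies the deterministic limit of $n^{1/d}(\hat g_n(x_0)-g_*(x_0))$. Corollary 5.1 gives examples in which this limit is nonzero.

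The first two results hold because misspecification acts as a penalty on the boundaries of the level sets of $\hat g_n$. In the directions in which $g_*$ is forced to be flat, this penalty outweighs what a rough boundary can gain from the noise. Along a curved boundary the penalty vanishes, and the gain produces the bias in the third result.

The closest earlier work falls into four groups.

1. For $f_*\in\mathcal G_m$ and $d=1$, the Chernoff limit is classical [2, 13].
2. For $f_*\in\mathcal G_m$ and $d\ge2$, the worst-case risk is $n^{-1/d}$ up to logarithms [8, 9]. Pointwise limit laws are known for block estimators [10], which differ from $\hat g_n$, and for a fixed discrete set of design points [1].
3. For misspecified monotone densities with $d=1$, see [12, 15].
4. For $f_*\notin\mathcal G_m$ and $d\geq 2$, global bounds are in [9, 14]. Fang and Guntuboyina [7] showed that misspecification can lower the risk of constrained least squares when $n$ is fixed and the noise tends to zero. We know of no earlier pointwise limit theorem in this case when $X$ has a density.

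Section 2 fixes notation. Sections 3, 4 and 5 state the three results, and Appendix A proves them.

## 2. Notation and Definitions

Vectors are ordered coordinatewise. A *box* is a product of bounded intervals, and $|B|$ is Lebesgue measure. We write $P$ for the law of $(X,Y)$, $P_n$ for the empirical measure, and $\|g\|_n^2=P_ng^2$. The variable $\mathbb C$ is the minimizer of $W(h)+h^2$, where $W$ is standard two-sided Brownian motion. The positive constants $C$ and $c_0$ do not depend on $n$ and may change from line to line.

**Upper sets and level sets**

A subset $U$ of a box is an *upper set* if, within that box, $x\in U$ and $x'\ge x$ imply $x'\in U$. Its complement is a *lower set*.

The optimality conditions for (1.1) say that $P_n(Y-\hat g_n)1_U\le0$ for every upper set $U$, with equality for $\{\hat g_n>t\}$ and $\{\hat g_n\ge t\}$; see [16]. These two sets therefore maximize $P_n(Y-t)1_U$ over upper sets. Removing a lower set from an upper set leaves an upper set, so
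$$P_n(Y-t)1_{\{\hat g_n>t\}\cap L}\ge0\qquad\text{for every lower set }L.\tag{2.1}$$
The same statements hold for $P$ and $g_*$.

## 3. Main Theorem on Limit Distributions

Throughout, $d\ge2$ and the following assumptions are in force.

**A1.** The error $\varepsilon$ is independent of $X$ and subexponential, with mean zero and variance $\sigma^2>0$.

**A2.** The function $f_*$ and the density $\tau$ of $X$ are continuous on $[0,1]^d$, and $\tau>0$ there.

Let $k\in\{0,1\}$ and $m=d-k$. Write $x=(y,z)$ with $y\in(0,1)^k$ and $z\in(0,1)^m$, so that $y$ is absent when $k=0$. Fix a point $x_0=(y_0,z_0)$, a number $c$, and a box $F=\prod_j(a_j,b_j)\subset(0,1)^m$ containing $z_0$. Put
$$\Psi=(f_*-c)\tau,\qquad\psi=\Psi(y_0,\cdot),\qquad G=\prod_j(0,b_j).$$

Let $V$ be an upper subset of $G$. Denote by $\zeta_j(z_{-j})\in[0,b_j]$ the point at which the line in direction $j$ with remaining coordinates $z_{-j}$ enters $V$. Set $\zeta_j=b_j$ if the line misses $V$. Define
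$$D(V)=\sum_{j=1}^m\int\rho_j(\zeta_j)^2\,dz_{-j},\qquad\rho_j(s)=\min(|s-a_j|,|s-b_j|).$$
This is a weighted perimeter, and it vanishes for $V=\emptyset$ and $V=F$. We use two conditions, in which $\gamma>0$ is a constant.

**R1.** We have $\int_F\psi=0$, and $-\int_V\psi\ge\gamma D(V)$ for every upper subset $V$ of $G$. The same holds for the reflected problem, in which each $x_j$ is replaced by $1-x_j$ and $Y$ by $-Y$.

**R2.** If $k=1$, then $\partial_y\Psi$ is continuous on $[0,1]^d$, and $(\Psi(y,z)-\psi(z))/(y-y_0)\ge\gamma$ for all $z$ and all $y\ne y_0$.

Condition R1 says that the section of $f_*$ at $y_0$ is pooled over $F$, and that splitting or enlarging $F$ has at least a quadratic cost. Condition R2 says that the model is right in the remaining direction.

We compare $\hat g_n(x_0)$ with an oracle $\tilde g_n$ that uses only the observations with $z\in F$. For $k=0$, $\tilde g_n$ is the mean of their responses. For $k=1$, it is their univariate isotonic regression on $y$, evaluated at $y_0$. Let
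$$q=\int_F\tau(y_0,z)\,dz,\qquad v=\int_F\big\{\sigma^2+(f_*(y_0,z)-c)^2\big\}\tau(y_0,z)\,dz,$$
and, when $k=1$, let $\dot\Psi=\int_F\partial_y\Psi(y_0,z)\,dz$.

**Theorem 3.1.** *Assume A1–A2 and R1–R2. Then $g_*$ is continuous at $x_0$ and $g_*(x_0)=c$.*

*(i) If $k=0$, then $\hat g_n(x_0)=\tilde g_n+o_p(n^{-1/2})$ and*
$$n^{1/2}(\hat g_n(x_0)-g_*(x_0))\Rightarrow N(0,v/q^2).$$

*(ii) If $k=1$, then $\hat g_n(x_0)=\tilde g_n+o_p(n^{-1/3})$ and*
$$n^{1/3}(\hat g_n(x_0)-g_*(x_0))\Rightarrow q^{-1}(4v\dot\Psi)^{1/3}\,\mathbb C.$$

In the next two corollaries, $\tau\equiv1$ and, if $k=1$, $\partial_yf_*$ is continuous and positive on $[0,1]^d$. Independent covariates reduce to the uniform case by increasing transformations of the coordinates, which leave (1.1) unchanged.

**Corollary 3.1.** *Suppose $f_*(y_0,z)=\sum_j\varphi_j(z_j)$ with $\varphi_j\in C^1[0,1]$. Let $(a_j,b_j)$ be the interior of the set on which the univariate isotonic projection of $\varphi_j$ equals $c_j$. Assume that $\int_{a_j}^s(\varphi_j-c_j)>0$ for $a_j<s<b_j$. At each endpoint, assume $\varphi_j'>0$ if the endpoint lies in $(0,1)$, and $\varphi_j\ne c_j$ otherwise. Then Theorem 3.1 holds at every $z_0\in F$, with $c=\sum_jc_j$.*

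When $d=2$ and $k=1$, additivity of the section is automatic.

**Corollary 3.2.** *Suppose $f_*(y_0,\cdot)\in C^1([0,1]^m)$ has negative partial derivatives. Then Theorem 3.1 holds at every $z_0$, with $F=(0,1)^m$ and $c=\int f_*(y_0,z)\,dz$.*

**Remark 3.1** (Comparison with the well-specified case). Flatness of $g_*$ alone does not remove the effect of dimension. For constant $f_*$ on a lattice with $d\geq 3$, the risk of $\hat g_n$ is at least of order $n^{-2/d}$ [9]. The rates in Theorem 3.1 come from the strict violation of monotonicity in R1.

## 4. Convergence Rates

We now allow $k\ge2$ free coordinates, with $m=d-k\ge1$. No shape condition is imposed on them.

**Theorem 4.1.** *Assume A1–A2 and $\tau\equiv1$. Suppose that $\partial f_*/\partial z_j\le-\gamma<0$ on $\Omega$ for $1\le j\le m$. Then $g_*$ depends on $y$ only, and for some $C$ depending only on $d$,*
$$\|\hat g_n-g_*\|_n^2=\mathcal O_p\big(n^{-1/k}(\log n)^C\big).$$

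**Remark 4.1** (Comparison with existing rates). Up to logarithms, $n^{-1/k}$ is the minimax rate for bounded isotonic regression in $k$ variables [9]. The estimator attains it without being told which variables to discard. The general bounds in [9] and [14] have exponents $1/d$ and $1/(2(d-1))$.

## 5. Flat Pieces with Curved Boundaries

Let $d\ge3$, and suppose that $F=\{g_*=c\}$ has positive probability. Write
$$U^-=\{g_*\ge c\},\qquad U^+=\{g_*>c\}.$$
For an upper set $U$, the $P$-average of $f_*$ over $U\cap F$ is at most $c$. We call $F$ *irreducible* if this inequality is strict whenever $0<P(U\cap F)<P(F)$. Equivalently, $U^-$ and $U^+$ are the only maximizers of $P(f_*-c)1_U$, up to null sets. In one dimension, the analogous condition gives the normal limit in [12].

The limit involves one constant. Take a unit-rate Poisson process $(x_i)$ in $\mathbb R^d$, with iid marks $\varepsilon_i$ distributed as $\varepsilon$. Let $H=\{x:\sum_jx_j>0\}$, $\Pi=\partial H$ and $\mathbf 1=(1,\dots,1)$. For an open parallelepiped $K\subset\Pi$, put
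$$S(K)=\mathbb E\sup_U\sum_i\varepsilon_i(1_U-1_H)(x_i).$$
The supremum is over upper sets of $\mathbb R^d$ that agree with $H$ outside $K_0+\mathbb R\mathbf 1$ for some compact $K_0\subset K$. We show in the Appendix that
$$\kappa=\sqrt d\,\lim_{L\to\infty}\frac{S(LK)}{\operatorname{area}(LK)}\in(0,\infty)\tag{5.1}$$
exists and depends only on $d$ and the law of $\varepsilon$.

The boundary of an upper set $U$ is a Lipschitz surface, with inward unit normal $\nu\ge0$ almost everywhere. Define
$$\Phi(U)=\kappa\int_{\Omega\cap\partial U}\tau^{1-1/d}\,(\nu_1\cdots\nu_d)^{1/d}\,d\mathcal H^{d-1}.$$

**Theorem 5.1.** *Assume A1–A2 and $d\ge3$, and let $F$ be irreducible. At every interior point $x_0$ of $F$,*
$$n^{1/d}(\hat g_n(x_0)-g_*(x_0))\to\frac{\Phi(U^-)-\Phi(U^+)}{P(F)}\qquad\text{in probability}.\tag{5.2}$$

Parts of the boundary that are parallel to a coordinate axis contribute nothing to $\Phi$, in agreement with Theorem 3.1(i).

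**Corollary 5.1.** *Let $d\ge3$, $\tau\equiv1$ and $f_*(x)=\varphi(x_1\cdots x_d)$ with $\varphi$ continuous. Let $\varphi^*$ be the isotonic projection of $\varphi$ with weight $w(s)=(\log(1/s))^{d-1}$. Suppose that $\{\varphi^*=c\}$ has endpoints $0<a<b<1$, and that $\int_a^s(\varphi-c)w>0$ for $a<s<b$. Whenever the product of the coordinates of $x_0$ lies in $(a,b)$,*
$$n^{1/d}(\hat g_n(x_0)-g_*(x_0))\to\kappa\,\frac{a^{1-1/d}w(a)-b^{1-1/d}w(b)}{\int_a^bw}\qquad\text{in probability}.$$
*The limit is nonzero if $e^{-d}\notin(a,b)$.*

In these examples the mean of the responses in $F$ is root-$n$ consistent, so the oracle property of Theorem 3.1 fails.

**Remark 5.1** (Cases not covered). We do not obtain pointwise limits with two or more free coordinates, on curved pieces of dimension less than $d$, or on curved pieces in the plane. We also do not have a closed form for $\kappa$.

**Remark 5.2** (Related methods). The proof uses superadditivity and local gluing, as in stochastic homogenization [4]. The geometric mean in $\Phi$ comes from diagonal scaling, as it does for longest increasing subsequences [5]. Cheng and Zhang [3] use related arguments for well-specified convex regression, where they lead to an integral of the $d$th root of the Hessian determinant.

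## Appendix A: Proofs

We write $Z(B)=(P_n-P)(\xi1_B)$. The multiplier $\xi$ is either $Y-t$, with $t=t_n$ deterministic and bounded, or $Y-g_*(X)$. Given $X$, it is uniformly subexponential.

Apply Bernstein's inequality to the boxes with corners in $n^{-1}\mathbb Z^d$, and bracket all other boxes by these. With probability tending to one, every box $B$ then satisfies
$$|Z(B)|\le C\big(\sqrt{|B|l_n}+l_n\big),\qquad(P_n+P)|\xi|1_B\le C(|B|+l_n),\qquad l_n=\frac{\log n}n.\tag{A.1}$$

The first lemma is a version of the known bound for lower layers; see [6, 8].

**Lemma A.1.** *Let $(X_i,\xi_i)$ be an iid sample or a marked Poisson process. Suppose that the $X_i$ have intensity at most $\lambda$ on a box $R$ of dimension at most $d'$, where $d'\ge3$, and that $\mathbb E(\xi^2|X)\le s^2$. Then*
$$\mathbb E\sup_{U\text{ upper}}\Big|\sum_i\xi_i1_{U\cap R}(X_i)-\mathbb E\sum_i\xi_i1_{U\cap R}(X_i)\Big|\le Cs(\lambda|R|)^{1-1/d'}.$$
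*In dimension two, with uniformly subexponential marks, the bound $C(\lambda|R|)^{1/2}\log(2+\lambda|R|)$ also holds.*

*Proof.* After adding dummy coordinates and rescaling, $R$ is the unit cube of dimension $d'$. Consider first $N$ uniform points with independent random signs.

On the grid of side $2^{-i}$, at most $\exp(C2^{i(d'-1)})$ upper sets are unions of cells, because each planar slice is described by a lattice path. The inner and outer grid approximations of an upper set differ by volume at most $C2^{-i}$. By Bernstein's maximal inequality, passing from level $i$ to level $i+1$ costs at most
$$C\big(\sqrt{N2^{i(d'-2)}}+2^{i(d'-1)}\big).$$
Stop when $2^i\asymp N^{1/d'}$. The expected maximal number of points between the two approximations is then at most $CN^{1-1/d'}$. The total is $CN^{1-1/d'}$, or $C\sqrt N\log(2+N)$ in dimension two.

In the general Poisson case, symmetrize and write $|\xi|=\int_0^\infty1\{|\xi|>u\}\,du$. The points with $|\xi|>u$ have intensity at most $\lambda_u=\lambda\min(1,s^2/u^2)$. Adding independent signed points increases the expected supremum, so these points contribute at most $C(\lambda_u|R|)^{1-1/d'}$. This is integrable in $u$ because $d'\ge3$. In dimension two, use the exponential tail instead.

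Finally, the symmetrized expected supremum increases with the sample size, and $\mathbb P(\mathrm{Poisson}(n)\ge n)\ge1/2$. This gives the iid case. □

The next two lemmas use the notation of Section 3. Cut each $(0,b_j)\setminus\{a_j\}$ into intervals whose lengths are between one third and one half of their distance from $\{0,a_j,b_j\}$. We call products of these intervals *Whitney boxes*. Each lies inside $F$ or is disjoint from it. For $u<1/2$ and fixed $s>0$,
$$\#\{R:|R|\ge u\}\le C\log^m(1/u),\qquad\sum_{|R|<u}|R|^s\le Cu^s\log^m(1/u).\tag{A.2}$$

For an upper subset $V$ of $G$, put $V^\circ=F$ if $z_0\in V$ and $V^\circ=\emptyset$ otherwise. A box is *mixed* for $V$ if its upper corner belongs to $V$ and its lower corner does not.

**Lemma A.2.** *(i) We have $|V\triangle V^\circ|\le CD(V)^{1/2}$.*

*(ii) Divide a Whitney box $R$ with sides $w_j$ into congruent cells with sides $s_j$. The mixed cells have total volume at most $2\max_j(s_j/w_j^2)\,D(V)$. Their volume is also at most $2\max_j(s_j/w_j)\,D_1(V)$, where $D_1(V)=\sum_j\int\rho_j(\zeta_j)\,dz_{-j}$.*

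*Proof.* (i) By the Cauchy–Schwarz inequality, $D_1\le CD^{1/2}$. Integrating along lines gives $|V\setminus F|\le D_1(V)$.

Next, pass between two independent uniform points of $F$ by changing one coordinate at a time. The $j$th change alters membership in $V$ with probability at most $C\int\rho_j(\zeta_j)\,dz_{-j}$. Hence
$$|V\cap F|\,|F\setminus V|\le CD_1(V).$$
If $z_0\in V$, the first factor is bounded below by a positive constant. Otherwise the second is.

(ii) Let $s=(s_1,\dots,s_m)$. A point $z$ of a mixed cell satisfies $1_V(z+s)-1_V(z-s)=1$. Telescope this difference over the coordinates and integrate over $R$. In the $j$th term, each line contributes at most $2s_j$. It contributes only if its entry point is within $s_j$ of the $j$th side of $R$, and then $\rho_j(\zeta_j)\ge w_j$. Both bounds follow. □

The main estimate says that the noise on an upper set equals the noise on a box, up to a small fraction of the penalty $D$.

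**Lemma A.3.** *Let $y$ be a scalar coordinate; if $k=0$, attach an independent uniform one. There are $\beta\in(1/2,3/5)$ and $\eta_n\to0$ such that the following holds with probability tending to one. For every $\delta\in[n^{-1/2},1]$, every interval $J\subset(0,1)\cap[y_0-\delta,y_0+\delta]$ and every upper set $U$,*
$$\big|Z(U\cap(J\times G))-Z(J'\times F)\big|\le\eta_n\int_JD(V_y)\,dy+\delta(n\delta)^{-\beta},\tag{A.3}$$
*where $V_y=\{z\in G:(y,z)\in U\}$ and $J'=\{y\in J:z_0\in V_y\}$.*

*Proof.* Let $d'=d+1$ and $\beta_0=d'/(2d'-1)\le3/5$, and fix $\beta\in(1/2,\beta_0)$. Put
$$N=n\delta,\qquad u=N^{\beta_0-1},\qquad\mathcal D=\int_JD(V_y)\,dy,\qquad\omega=(\log n)^{-m-2}.$$
Since $N\ge\sqrt n$, it suffices to treat dyadic $\delta$ and to obtain the remainder $\delta N^{-\beta_0}(\log n)^C$. We split the difference in (A.3) over the Whitney boxes $R$.

*Step 1: Boxes with $|R|<u$.* Within $[y_0-\delta,y_0+\delta]\times R$, each of the two sets in (A.3) is a difference of nested upper sets. By Lemma A.1 and (A.2), the expected supremum of the total contribution is at most
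$$C\delta N^{-1/d'}u^{1-1/d'}\log^mn=C\delta N^{-\beta_0}\log^mn.$$
Markov's inequality, with an extra factor $\log^2n$, makes the bound simultaneous over dyadic $\delta$.

*Step 2: Chaining inside a box with $|R|\ge u$.* We work on the event (A.1). Starting from $R$, halve all cells in one coordinate at a time until $\omega w_j^2/2<s_j\le\omega w_j^2$ for every $j$. If this takes $h$ steps, then
$$2^h\le(2/\omega)^m/|R|,\qquad h\le C\log n.$$
After $i$ steps there are $2^i$ cells, and $s_j\le2^{h-i}\omega w_j^2$. By Lemma A.2(ii), the volume of the cells that are mixed for $V_y$, integrated over $y\in J$, is at most $2\omega2^{h-i}\mathcal D$.

Let $U_i$ be the set of $(y,z)\in J\times R$ for which $V_y$ contains the lower corner of the level-$i$ cell of $z$. Then $U_{i+1}\setminus U_i$ is a disjoint union of at most $2^{i+1}$ boxes, with total volume at most $2\omega2^{h-i}\mathcal D$. By (A.1) and the Cauchy–Schwarz inequality,
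$$|Z(U_{i+1})-Z(U_i)|\le C\big(\sqrt{\omega\mathcal D\,2^hl_n}+2^il_n\big)\le C(\omega\mathcal D+2^hl_n).$$
The rest of $U\cap(J\times R)$, outside $U_h$, is covered by $2^h$ boxes of total volume at most $2\omega\mathcal D$. The second inequality in (A.1) gives the same bound for it.

*Step 3: The coarsest level.* The sets $U_0$ and $J'\times(F\cap R)$ differ by one box. At every $y$ where their sections differ, either $R$ is mixed for $V_y$ or $R\subset V_y\triangle V_y^\circ$. By Lemma A.2, this box has volume at most $2\omega2^h\mathcal D+C(\delta\mathcal D)^{1/2}$. Apply (A.1) and
$$(\delta\mathcal D)^{1/4}l_n^{1/2}\le\omega\mathcal D+(\delta/\omega)^{1/3}l_n^{2/3}.$$

Summing Steps 2 and 3 over the $O(\log^mn)$ boxes gives at most
$$C(\log n)^{m+1}\omega\mathcal D+(\log n)^C\big\{(nu)^{-1}+\delta N^{-2/3}\big\}.$$
The coefficient of $\mathcal D$ tends to zero, and $(nu)^{-1}=\delta N^{-\beta_0}$. □

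**Proof of Theorem 3.1.** There are five steps. By reflection, each upper bound below has a matching lower bound.

*Step 1: We identify $g_*(x_0)$.* Fix $t>c$ and a small $\eta>0$. Let $L=(0,y_0+\eta)\times G$ if $k=1$, and $L=G$ if $k=0$. By A2 and R2, $(f_*-t)\tau\le\psi-c_0$ on $L$. For $U=\{g_*>t\}$, R1 and the population version of (2.1) give
$$0\le P(f_*-t)1_{U\cap L}\le-c_0|U\cap L|.$$
Since $L$ is open and $U$ is an upper set, $U\cap L$ is empty. Thus $g_*\le t$ near $x_0$. Together with its reflection, this proves the first assertion.

*Step 2: We prove (i).* Fix $u\in\mathbb R$, and put $t=c+un^{-1/2}$ and $\xi=Y-t$. Suppose $\hat g_n(x_0)>t$. Then $V=\{\hat g_n>t\}\cap G$ contains $z_0$. Apply (2.1), R1, Lemma A.2(i), and Lemma A.3 for the cylinder over $V$. With probability tending to one,
$$\begin{aligned}0\le P_n\xi1_V&\le P_n\xi1_F-(\gamma-\eta_n)D(V)+Cn^{-1/2}D(V)^{1/2}+n^{-\beta}\\&\le P_n\xi1_F+o(n^{-1/2}).\end{aligned}$$
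So $\hat g_n(x_0)>t$ implies $\tilde g_n\ge t-o_p(n^{-1/2})$. Likewise, $\hat g_n(x_0)<t$ implies $\tilde g_n\le t+o_p(n^{-1/2})$.

The central limit theorem gives $\sqrt n(\tilde g_n-c)\Rightarrow N(0,v/q^2)$. Applying the two implications on a fine finite grid of values of $u$ proves (i).

*Step 3: For $k=1$, we find a nearly empty section just below $y_0$.* A level set of $\hat g_n$ may extend far below $y_0$ near the corners of $F$. This step allows us to leave those parts out of the comparison.

Fix $u\in\mathbb R$, and put $r=n^{-1/3}$, $t=c+ur$, $\xi=Y-t$ and $U=\{\hat g_n>t\}$. We work on the events (A.1) and (A.3). Let $V_y$ be the sections of $U$, with $V_0=\emptyset$, and define
$$\Delta(y)=-\int_{V_y}\psi\ \ge\ \gamma D(V_y).$$
Set
$$\alpha=(2\beta-1)/6<1/30,\qquad\delta_*=rn^\alpha,\qquad\mu=rn^{-3\alpha/2}.$$

Among the points $y\in[0,y_0-\delta_*]$ with $z_0\notin V_y$, choose $y_1$ to minimize
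$$(\Delta(y)+\mu)(y_0-y)^\alpha$$
up to a factor $1+1/n$. Write $\delta_1=y_0-y_1$. Comparison with $y=0$ gives
$$\Delta(y_1)+\mu\le2\mu n^{\alpha/3}=2rn^{-7\alpha/6}.\tag{A.4}$$
In particular, $|V_{y_1}|\to0$ by Lemma A.2(i).

We claim that $\delta_1\le2\delta_*$ for large $n$. Suppose not, and let $y_2=y_1+\delta_1/2$ and $J=(y_1,y_2]$. The set $L=(0,y_2]\times(G\setminus V_{y_1})$ is a lower set, and
$$U\cap L=\{(y,z):y\in J,\ z\in V_y\setminus V_{y_1}\}.\tag{A.5}$$
For $y\in J$, R2 gives $(f_*-t)\tau\le\psi-\gamma\delta_1/4$. For $y\in J'$, the section $V_y$ contains $\{z\in F:z\ge z_0\}$, so $|V_y\setminus V_{y_1}|$ is bounded below. Use (2.1), and apply (A.3) both to $U$ and to the cylinder over $V_{y_1}$. This yields
$$\begin{aligned}0\le{}&-\int_J(\Delta(y)-\Delta(y_1))\,dy-c_0\delta_1|J'|+Z(J'\times F)\\&+o(1)\int_J(\Delta(y)+\Delta(y_1))\,dy+2\delta_1(n\delta_1)^{-\beta}.\end{aligned}$$

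By (A.1), $Z(J'\times F)\le c_0\delta_1|J'|/2+Cl_n/\delta_1$. Both $l_n/\delta_1^2$ and $(n\delta_1)^{-\beta}$ are at most $rn^{-2\alpha}\log n=o(\mu)$. Therefore
$$\frac1{|J|}\int_J\Big\{\Delta(y)+\mu+\frac{c_0\delta_1}21_{J'}(y)\Big\}dy\le(1+o(1))(\Delta(y_1)+\mu).\tag{A.6}$$

On the other hand, the integrand is at least
$$(1+1/n)^{-1}(\Delta(y_1)+\mu)\Big(\frac{\delta_1}{y_0-y}\Big)^\alpha.$$
On $J\setminus J'$ this follows from the choice of $y_1$. On $J'$ it follows from (A.4), which gives $\Delta(y_1)+\mu=o(\delta_1)$. The last factor has average $2\int_{1/2}^1s^{-\alpha}ds$ over $J$, a constant greater than one. This contradicts (A.6) and proves the claim.

*Step 4: We compare $\hat g_n$ with the oracle.* Suppose $x_0\in U$. Then $\theta=\inf\{y:z_0\in V_y\}$ lies in $[y_1,y_0]$. Take any $y_2\in[y_0,y_0+\delta_*]$ and use (A.5) with $J=(y_1,y_2]$. Now $J'$ has endpoints $\theta$ and $y_2$.

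On $J\times G$ we have $|(f_*-t)\tau-\psi|\le C\delta_*$. Lemma A.2(i) then gives, for $y\in J$,
$$\int_{V_y}(f_*-t)\tau\,dz\le\int_{V_y^\circ}(f_*-t)\tau\,dz-\tfrac12\Delta(y)+C\delta_*^2$$
and
$$-\int_{V_{y_1}}(f_*-t)\tau\,dz\le2\Delta(y_1)+C\delta_*^2.$$
Combine these with (2.1) and two applications of (A.3). We obtain, uniformly in $y_2$,
$$0\le P_n\xi1_{J'\times F}+C\delta_*\{\Delta(y_1)+\mu+\delta_*^2\}=P_n\xi1_{J'\times F}+o(r^2),\tag{A.7}$$
where the last equality uses (A.4).

*Step 5: We pass to the limit.* For $y_0+hr\in[0,1]$, define
$$M_n(h)=r^{-2}P_n\big[\xi1_F(z)\big(1\{y\le y_0+hr\}-1\{y\le y_0\}\big)\big].$$
This is the usual local process of univariate isotonic regression [2, 13]. On compact sets it converges weakly to
$$M(h)=\sqrt v\,W(h)+\dot\Psi h^2/2-uqh.$$
Condition R2 gives $\mathbb EM_n(h)\ge c_0h^2-C|h|$. Symmetrization and Doob's inequality give $\mathbb E\sup_{|h|\le T}|M_n-\mathbb EM_n|^2\le CT$. Summing over dyadic ranges shows that, for large $T$, $M_n$ is positive outside $[-T,T]$ with probability at least $1-CT^{-3}$. Hence
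$$\Gamma_n:=\inf_{h\ge0}M_n-\inf_{h\le0}M_n\ \Rightarrow\ \Gamma:=\inf_{h\ge0}M-\inf_{h\le0}M.$$
The minimizer of $M$ is unique and is distributed as $uq/\dot\Psi+(4v/\dot\Psi^2)^{1/3}\mathbb C$. Thus $\mathbb P(\Gamma=0)=0$ and
$$\mathbb P(\Gamma>0)=\mathbb P\big(q^{-1}(4v\dot\Psi)^{1/3}\mathbb C>u\big).$$

Since $\delta_*/r\to\infty$, (A.7) shows that $\hat g_n(x_0)>t$ implies $\Gamma_n\ge-o_p(1)$. By reflection, $\hat g_n(x_0)<t$ implies $\Gamma_n\le o_p(1)$. These implications hold for every $u$, which proves the limit law.

By (2.1) in one dimension, $\tilde g_n$ satisfies the same implications. The probability that $t$ lies strictly between $\hat g_n(x_0)$ and $\tilde g_n$ therefore tends to zero for every $u$. Tightness and a finite grid give $\hat g_n(x_0)-\tilde g_n=o_p(r)$. □

**Proof of Corollary 3.1.** Condition R2 is immediate. Put $\Lambda_j(s)=\int_s^{b_j}(c_j-\varphi_j)$. Integration along lines gives
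$$-\int_V\psi=\sum_j\int\Lambda_j(\zeta_j)\,dz_{-j}.$$
By the greatest convex minorant description of the univariate projection, $\Lambda_j$ vanishes at $a_j$ and $b_j$ and is positive on $[0,a_j)$. It is positive on $(a_j,b_j)$ by assumption. The endpoint conditions make both zeros of order at most two, so $\Lambda_j\ge\gamma\rho_j^2$ for some $\gamma>0$. The hypotheses are invariant under reflection, and R1 follows. □

**Proof of Corollary 3.2.** Choose $\gamma>0$ so that $\psi(z)+\gamma\sum_jz_j$ is nonincreasing. By Harris's inequality [11], nondecreasing functions of independent variables have nonnegative covariance. Under the uniform law, therefore,
$$-\int_V\psi\ge\gamma\sum_j\operatorname{Cov}(z_j,1_V)=\frac\gamma2\sum_j\int\zeta_j(1-\zeta_j)\,dz_{-j}\ge\frac\gamma4D_1(V).\tag{A.8}$$
Since $D_1\ge D$, this and its reflection give R1. □

**Proof of Theorem 4.1.**

*Step 1: We identify the projection.* Let $\bar f(y)=\int f_*(y,z)\,dz$, and let $g$ be the isotonic projection of $\bar f$ on $(0,1)^k$. Take $F=G=(0,1)^m$. For an upper set $U$ with sections $V_y$, the function $y\mapsto|V_y|$ is monotone, so $P(\bar f-g)1_U\le0$. Together with (A.8), this gives
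$$P(f_*-g)1_U\le-\frac\gamma4\int D_1(V_y)\,dy.\tag{A.9}$$
Also $P(f_*-g)=P(f_*-g)g=0$. Hence $g=g_*$. This function is bounded because $\bar f$ is. Put $\xi=Y-g_*(X)$.

*Step 2: We bracket the upper sets.* Divide each Whitney box with $|R|\ge1/n$ into $\lceil\log n\rceil^{m+1}$ equal parts in every direction. This produces at most $(\log n)^C$ cells. The remaining Whitney boxes have total volume $O(n^{-1}\log^mn)$, and they contribute $\mathcal O_p(n^{-1}\log^mn)$ to $Z(U)$, uniformly in $U$.

Over each cell, bracket $U$ by its sections at the lower and upper corners. These sections are upper sets in $(0,1)^k$. Taking unions over cells gives sets $U_1\subset U_2$ with
$$|U_2\setminus U_1|\le o(1)\int D_1(V_y)\,dy,$$
by Lemma A.2(ii) and (A.2). The contribution of the cells to $Z(U)$ is at most
$$Z(U_1)+(P_n-P)|\xi|1_{U_2\setminus U_1}+2P|\xi|1_{U_2\setminus U_1}.$$
Apply Lemma A.1 in dimension $k$ to each cell, absorbing the indicator of the cell into the mark. The first two terms are then $\mathcal O_p(n^{-1/k}(\log n)^C)$, uniformly in $U$. The third is absorbed by (A.9). Thus
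$$\sup_UP_n\xi1_U=\mathcal O_p\big(n^{-1/k}(\log n)^C\big).$$

*Step 3: We conclude.* The fitted values are bounded in absolute value by $M=\max_i|Y_i|=\mathcal O_p(\log n)$. Both $P_n\xi$ and $P_n\xi g_*$ are $\mathcal O_p(n^{-1/2})$. The projection inequality and integration over level sets give
$$\|\hat g_n-g_*\|_n^2\le P_n\xi(\hat g_n-g_*)\le2M\sup_UP_n\xi1_U+M|P_n\xi|+|P_n\xi g_*|.$$
The theorem follows. □

**Proof of Theorem 5.1.** There are six steps.

*Step 1: We represent upper sets by graphs.* Extend an upper subset of $\Omega$ to $\mathbb R^d$ by adjoining $(0,\infty)^d\setminus\Omega$. Up to boundary points, the result is
$$\operatorname{epi}\phi=\{p+s\mathbf 1:p\in\Pi,\ s>\phi(p)\},$$
where $\phi(p)-\phi(p')\le\max_j(p_j'-p_j)$. This condition says that $\nabla\phi$ lies in a fixed simplex, whose interior corresponds to normals with all $\nu_j>0$.

The functions $\phi$ are uniformly Lipschitz. Consequently, upper subsets of $\Omega$ form a compact family in $L^1$, and their $L^1$ convergence implies uniform convergence of the graphs. Being an upper set is a local property, so modifications over disjoint compact subsets of $\Pi$ can be made simultaneously.

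*Step 2: We establish (5.1) and its scaling.* By Step 1, $S$ is superadditive over disjoint parallelepipeds. It is also monotone and translation invariant. Tiling $LK$ by translates of any $K'$ gives
$$\liminf_{L\to\infty}\frac{S(LK)}{\operatorname{area}(LK)}\ge\frac{S(K')}{\operatorname{area}(K')}.$$
The limit therefore exists and equals the supremum of the right side over $K'$.

Over a cube of side $L$, all modifications lie in a box of side $CL$. So the limit is finite by Lemma A.1. It is positive, because one can choose between $H$ and a fixed enlargement of $H$ according to the sign of the added marks.

If $x\in U\triangle H$, the open segment from $x$ to $\Pi$ parallel to any positive vector stays in $U\triangle H$. Replacing $\mathbf 1$ by another positive vector thus leaves $S$ unchanged. Now consider intensity $\lambda$ and a half-space with unit normal $\nu>0$, and write $\bar\nu=(\prod_j\nu_j)^{1/d}$. The map $x_j\mapsto\lambda^{1/d}\nu_jx_j/\bar\nu$ reduces this to the standard case. It multiplies area on the boundary plane by $\sqrt d\,\bar\nu\lambda^{1-1/d}$. Hence the expected optimal gain per unit area is at most
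$$\kappa\,\bar\nu\,\lambda^{1-1/d},\tag{A.10}$$
and it converges to this value under dilation of the base.

*Step 3: We reduce the theorem to two bounds.* Fix $u\in\mathbb R$, and put $t=c+un^{-1/d}$, $\xi=Y-t$ and
$$Q_n(U)=n^{1/d}\big\{P_n\xi1_U-P(f_*-c)1_{U^+}\big\}.$$
The set $\hat U=\{\hat g_n>t\}$ maximizes $Q_n$. By Lemma A.1, compactness and irreducibility,
$$\min\big(|\hat U\triangle U^+|,|\hat U\triangle U^-|\big)\to0\quad\text{in probability}.\tag{A.11}$$
For $U\in\{U^+,U^-\}$, we will prove
$$\lim_{\eta\downarrow0}\limsup_n\,\mathbb E\sup_{|U'\triangle U|\le\eta}Q_n(U')\le\Phi(U)-uP(U),\tag{A.12}$$
$$\liminf_n\,\mathbb E\sup_{U'}Q_n(U')\ge\Phi(U)-uP(U).\tag{A.13}$$
Using a Poisson$(n)$ number of observations changes these expectations by $O(n^{1/d-1/2})=o(1)$. We do so in Steps 4 and 5.

Let $\phi$ be the graph of $U$, and let $x(p)=p+\phi(p)\mathbf 1$. At a point $p$ of differentiability, let $\phi_p$ be the tangent affine function. Call $p$ *regular* if all coordinates of the normal are positive. Outside $\Omega$ the boundary of $U$ lies in hyperplanes perpendicular to the axes, so $x(p)\in\Omega$ for almost every regular $p$. We discard the exceptional null set. Write $\Phi(U)=\int_\Pi\varpi(p)\,dp$, where the surface density $\varpi$ vanishes at points that are not regular.

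Let $K$ be a cube in $\Pi$ of side $\ell$ containing $p$. As $\ell\to0$, we have $|\phi-\phi_p|+\ell^2<h$ on $K$ for some $h=o(\ell)$. Fix $\theta\in(0,1)$, and let $K'$ be the concentric cube of side $(1-\theta)\ell$. Let $\chi:\Pi\to[0,1]$ be smooth and supported inside $K$, with $\chi=1$ on $K'$ and $|\nabla\chi|\le C/(\theta\ell)$. If $p$ is regular and $\ell$ is small, adding a multiple of $\chi$ of size $O(h)$ to $\phi_p$ keeps its gradient in the simplex.

In particular, replacing $\phi$ over $K$ by $\min\{\phi,\phi_p+h(1-2\chi)\}$ adds to $U$ a set of positive volume within $C\ell$ of $x(p)$. Since $U$ maximizes $P(f_*-c)1_U$, continuity gives $f_*(x(p))\le c$. The opposite perturbation gives the reverse inequality. Thus
$$f_*(x(p))=c\qquad\text{at regular points}.\tag{A.14}$$

*Step 4: We prove (A.12).* If $|U'\triangle U|\le\eta$, then
$$Q_n(U')\le n^{1/d}Z(U')-uP(U)+C\eta.$$
Partition $\Pi$ into cubes $K$ of side $\ell$. Take $\eta$ so small that the graph of $U'$ is within $\ell^2$ of $\phi$. Let $Z_K$ be the restriction of $Z$ to the cylinder over $K$, and put
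$$T(K)=\limsup_n\,n^{1/d}\,\mathbb E\sup_{U'}\{Z_K(U')-Z_K(U)\}.$$
Since $Z_K$ is centered, $U$ may be replaced in the subtracted term by any deterministic set. Lemma A.1, with the indicator of the cylinder absorbed into the mark, gives $T(K)\le C\ell^{d-1}$. We refine this bound as $K$ shrinks to a point $p$ of differentiability.

Suppose $p$ is not regular. The tangent plane is then parallel to a coordinate axis. The region in which the sets $U'$ differ is covered by $O((\ell/h)^{d-2})$ disjoint boxes, each with one side $C\ell$ and all other sides $h$. Lemma A.1 gives
$$T(K)\le C\ell^{d-1}(h/\ell)^{1/d}=o(\ell^{d-1}).$$

Suppose $p$ is regular, and define
$$U''=\big(U'\cap\operatorname{epi}(\phi_p-h\chi)\big)\cup\operatorname{epi}(\phi_p+h\chi).$$
This upper set agrees with $U'$ over $K'$, and with the tangent half-space off the support of $\chi$. Cover $K\setminus K'$ by $O(\theta^{2-d})$ cubes of side $\theta\ell$. Lemma A.1 shows that replacing $U'$ by $U''$ costs at most $C\theta\ell^{d-1}$.

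Within $C\ell$ of $x(p)$, (A.14) gives $\xi=\varepsilon+o(1)$. The design there is the superposition of a homogeneous Poisson process of intensity $n(\tau(x(p))-o(1))$ and an independent process of intensity $o(n)$. Here $n\to\infty$ first and then $\ell\to0$. By Lemma A.1, the two corrections cost $o(\ell^{d-1})$. Now (A.10) yields
$$T(K)\le(\varpi(p)+C\theta+o(1))\,\ell^{d-1}.$$

Sum over the cubes whose cylinders meet $\Omega$, and use the reverse Fatou lemma as $\ell\to0$. Letting $\theta\to0$ proves (A.12).

*Step 5: We prove (A.13).* Now take cubes of side $\ell=Ln^{-1/d}$ with $L$ fixed. Let $I_K\ge0$ be the supremum of $P_n\xi(1_{U'}-1_U)$ over upper sets that differ from $U$ only over a compact subset of the interior of $K$. By Step 1,
$$\mathbb E\sup_{U'}Q_n(U')\ge-uP(U)+n^{1/d}\sum_K\mathbb EI_K.$$

Let $p$ be regular, and let $K$ be its cube. Over $K$, replace $U$ by
$$\big(U\cap\operatorname{epi}(\phi_p-h(1-\chi))\big)\cup\operatorname{epi}(\phi_p+h(1-\chi)).$$
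This set equals $U$ near $\partial K$ and the tangent half-space over $K'$. The change is deterministic, so its contribution from the errors has mean zero.

Next, optimize the sum of the errors over modifications above the interior of $K'$, using only a homogeneous subprocess of intensity $(1-\theta)n\tau(x(p))$. The errors at the other points contribute mean zero. All changes lie within $C\ell$ of $x(p)$, so by (A.14) the term $f_*-t$ contributes $o(\ell^d)$ in expectation. The scaling in Step 2 therefore gives
$$\liminf_{L\to\infty}\,\liminf_n\,\frac{n^{1/d}\,\mathbb EI_K}{\ell^{d-1}}\ge(1-\theta)^d\,\varpi(p).$$
Apply Fatou's lemma in $n$ and then in $L$, and let $\theta\to0$. This proves (A.13).

*Step 6: We conclude.* Return to the sample of size $n$. By the Efron–Stein inequality, each supremum in (A.12) and (A.13) has variance $O(n^{2/d-1})=o(1)$.

Let $u_*$ be the right side of (5.2). If $u>u_*$, then
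$$\Phi(U^-)-uP(U^-)<\Phi(U^+)-uP(U^+).$$
So, with probability tending to one, $\hat U$ lies outside a fixed neighborhood of $U^-$. By (A.11), $|\hat U\triangle U^+|\to0$ in probability. If $x_0\in\hat U$, then $\hat U$ contains a fixed box inside $F$, and $F$ is disjoint from $U^+$. Hence $\mathbb P(\hat g_n(x_0)>t)\to0$.

If $u<u_*$, the same argument gives $|\hat U\triangle U^-|\to0$ in probability, and hence $\mathbb P(\hat g_n(x_0)>t)\to1$. □

**Proof of Corollary 5.1.** Put $\pi(x)=\prod_jx_j$. The variables $-\log X_j$ are iid exponential. Hence $\pi(X)$ has density $w/(d-1)!$, and $X_j=\pi(X)^{T_j}$, where $T$ is uniform on the simplex and independent of $\pi(X)$. For every upper set $U$, the function $h_U(s)=\mathbb P((s^{T_j})_j\in U)$ is nondecreasing.

Let $\lambda(s)=\int_0^s(\varphi-\varphi^*)w/(d-1)!$, which is nonnegative, and let $g=\varphi^*\circ\pi$. Integration by parts gives
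$$P(g-f_*)1_U=\int\lambda\,dh_U\ge0.$$
Also $P(g-f_*)=P(g-f_*)g=0$, so $g=g_*$.

Suppose $f_*$ has average $c$ over $U\cap F$. Since $\lambda>0$ on $(a,b)$, the function $h_U$ is constant there. For $a<s<s'<b$, the points $(s^{T_j})_j$ and $(s'^{\,T_j})_j$ then have the same membership in $U$ for almost every $T$. Each point of the open simplex has a neighborhood in which $s^{T_j}\le s'^{\,T'_j}$ for all $T$, $T'$ and $j$. Membership is therefore locally constant almost everywhere, and by connectedness it is constant almost everywhere. So $F$ is irreducible.

Finally, $(\prod_j\partial_j\pi)^{1/d}=\pi^{1-1/d}$, and the coarea formula gives
$$\Phi(\{\pi>s\})=\kappa s^{1-1/d}w(s)/(d-1)!.$$
Substitution in (5.2) gives the stated limit. The function $s^{1-1/d}w(s)$ is strictly increasing below $e^{-d}$ and strictly decreasing above it, which proves the last assertion. □
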